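\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\m}{\mathsf m}
\newcommand{\dd}{\mathfrak d}
\newcommand{\cin}{\chi_{\mathrm{in}}}
\newcommand{\cout}{\chi_{\mathrm{out}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}

\title{A Localization Transition at Index $\sqrt n$\\ for Graphon Kernel Matrices}
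\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The limit law of an eigenvalue of an $n\times n$ sampled kernel matrix is known when its index is fixed. We determine what happens when the index grows, for kernels on the circle with a diagonal singularity that produces eigenvalue decay $j^{-s}$, for any $s>1$. The class contains Mat\'ern kernels and powers of the Euclidean distance on smooth closed curves, and so includes H\"older kernels of arbitrarily small exponent.

The behavior changes at index $\sqrt n$. Below it, sample eigenvalues follow the population spectrum to within a vanishing fraction of a spacing. At it, they converge locally to the periodic spectrum of a Dirac operator driven by white noise. Above it, up to index $n/\log^2n$, consecutive gaps at a typical index $r$ are asymptotically independent exponential variables. The eigenvectors there are localized, each on a run of order $(n/r)^2$ neighboring sample points, and this order is sharp.

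The inverse of the kernel operator is in general nonlocal, so there is no transfer matrix. The proof uses a Schur reduction at the localization length, a multiscale argument for power-law interactions, and an exact dilation symmetry of uniform spacings.
\end{abstract}

\section{Introduction}

The eigenvalues of a kernel matrix estimate those of an integral operator, and their sampling error underlies inference in kernel principal component analysis and in latent-position network models. \citet{KG} proved consistency and central limit theorems. For graphons, \citet{CH} found a dichotomy between Gaussian and weighted chi-square limits for the leading eigenvalue. \citet{Aalipur} extended it to every simple nonzero eigenvalue of a bounded measurable kernel. In these two papers the index is fixed, and the proofs use a spectral gap that is large compared with the sampling error. Relative perturbation bounds \citep{JW} let the index grow while that comparison remains favorable.

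For polynomially decaying spectra the comparison fails early. The relative gap at index $r$ is of order $1/r$, while the relative sampling error is of order $n^{-1/2}$. Perturbation theory can therefore resolve only about $\sqrt n$ of the $n$ eigenvalues.

This paper identifies the law of the eigenvalues and the shape of the eigenvectors at and beyond that point, for a one-dimensional latent space. We show that the breakdown at index $\sqrt n$ is an Anderson localization transition. There is a one-parameter family of critical limit laws. Past it, the spectrum is locally Poisson, and an eigenvector of index $r$ lives on an arc of length of order $n/r^2$.

Kernel matrices of this kind are the Euclidean random matrices of \citet{MPZ}. \citet{BBS} argued, by heuristic and numerical methods, that distance matrices have both delocalized and localized eigenvectors. The closest rigorous results concern one-dimensional Schr\"odinger operators. \citet{KVV} constructed the critical point process for weak disorder, and our critical law is its periodic version. \citet{DL1,DL2} proved the passage from rigid to Poisson statistics for a white-noise potential. Those works use transfer matrices, which are available here only for special kernels. In general the inverse kernel operator is a fractional Laplacian, with interactions decaying like $|x-y|^{-1-s}$. Localization for long-range operators has been proved at strong disorder or extreme energies \citep{AM}, and in one dimension under much faster decay \citep{JM}. Our disorder tends to zero, and the decay exponent is any number larger than $2$. To our knowledge, Poisson statistics have not been obtained in this regime.

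The proof has three parts. On arcs as long as the localization length, a Schur complement in frequency space compares the nonlocal problem with a Schr\"odinger equation. We analyze the diffusion limit of that equation by the phase method of \citet{KVV}. A multiscale argument in the manner of \citet{FS} and \citet{DK} then carries Green function decay to all larger scales. Finally, as in \citet{Molchanov} and \citet{Minami}, we cut the circle into independent pieces. That step normally needs Wegner and Minami estimates obtained from random coupling constants, and our model has none. We use instead the independence of the sum of exponential gaps from their proportions, inside an induction that tracks isolated eigenvalues.

Section~\ref{sec:prelim} fixes notation and defines the critical process. Section~\ref{sec:main} states the theorem. Examples and discussion follow in Sections~\ref{sec:ex} and~\ref{sec:disc}. Section~\ref{sec:proof} derives the theorem from lemmas that are proved in the appendices.

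\section{Preliminaries}\label{sec:prelim}

Identify the endpoints of $[0,1]$, and let $W$ be a continuous symmetric kernel on the resulting circle, with integral operator $T_W$. For independent uniform $U_1,\dots,U_n$, put
\[
(\mathbf K_n)_{ij}=W(U_i,U_j)1_{i\ne j},
\]
with eigenvalues $\lambda_1(\mathbf K_n)\ge\dots\ge\lambda_n(\mathbf K_n)$. Constants $c,C$ depend only on $W$.

\paragraph{The rescaled problem.}
Fix $s>1$. On a circle of length $X$, let $L=|\nabla|^s$ be the Fourier multiplier $|p|^s$, $p\in2\pi\mathbb Z/X$. Set $\norm f^2=\ip f{(1+L)f}$ and let $\norm\cdot_*$ be the dual norm. Point evaluation is continuous for $\norm\cdot$. Given $\rho>0$ and distinct points $x_1,\dots,x_N$, define
\[
\m=\rho\sum_i\delta_{x_i},\qquad H_E=L-E\m .
\]
The equation $H_E\psi=0$ has nonzero solutions at $N$ \emph{levels} $0=E_1<E_2\le\dots\le E_N$. We normalize the solutions $\psi_j$ so that the \emph{eigenvectors} $(\sqrt\rho\,\psi_j(x_i))_i$ form an orthonormal basis of $\mathbb R^N$. The number of levels below $E$ is the negative index $\ind H_E$ of the quadratic form. We call $u_j=\log E_j$ a \emph{log-level}. Unless marked $L^2$, norms of inverses are taken from $\norm\cdot_*$ to $\norm\cdot$.

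We use two random circles.
\begin{itemize}
\item A \emph{Poisson circle} is an interval of length $\ell$, carrying a Poisson process of intensity $1/\rho$, with its ends identified. Here $X=\ell$.
\item An \emph{$N$-ring} consists of $N$ independent exponential gaps of mean $\rho$, laid end to end and closed up, with $x_i$ the right end of the $i$th gap. Here $\ell:=N\rho=\E X$.
\end{itemize}
In both cases $D=\rho\ell$ is called the \emph{size}. The length $X$ of a ring is independent of its \emph{shape}, the vector of gaps divided by $X$. After a uniform rotation, the shape is a uniform sample on the unit circle. For a fixed shape, every level is proportional to $X^{1-s}$.

\paragraph{The critical process.}
Let $B$ be a complex Brownian motion with $\E|B_t|^2=t$. For $D\ge0$ and $\mu\in\mathbb R$, consider the Stratonovich equation
\begin{equation}\label{eq:sde}
da=\frac is\bigl(\mu a\,dt+\sqrt D\,\bar a\circ dB\bigr),\qquad 0\le t\le1 .
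\end{equation}
Its solution satisfies $a(1)=A(\mu)a(0)+\tilde A(\mu)\bar a(0)$, with $|A|^2-|\tilde A|^2=1$. For a phase $\vartheta$, define
\[
\mathcal S_{D,\vartheta}=\{\mu:\re(e^{i\vartheta}A(\mu))=1\},
\]
where a point is counted twice if $\tilde A(\mu)=0$. These are the values of $\mu$ for which \eqref{eq:sde} has a nonzero solution with $e^{i\vartheta}a(1)=a(0)$. The process $\mathcal S_{0,0}$ is the lattice $2\pi s\mathbb Z$ with every point doubled.

\section{Main Results}\label{sec:main}

\begin{assumption}\label{ass}
The diagonal $W(x,x)=w_0$ is constant. There are $s>1$, $c_W>0$ and $0\le\sigma<s-1$ such that $T_W$ extends to an isomorphism $H^{-s/2}\to H^{s/2}$ and
\[
c_WT_W^{-1}=|\nabla|^s+R,\qquad |\ip f{Rf}|\le C\norm f_{H^{\sigma/2}}^2 .
\]
\end{assumption}

Translation invariance is not required. The small population eigenvalues come in pairs near $c_W(2\pi k)^{-s}$, with index about $2k$.

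\begin{theorem}[Localization transition]\label{thm}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item \textbf{Rigid and critical indices.} Let $k\to\infty$ through integers, put $\ell=2\pi k$, and suppose $\ell^2/n\to D\in[0,\infty)$. Then, as point processes on $\mathbb R$,
\[
\Bigl\{\ell\log\frac{c_Wn\ell^{-s}}{\lambda_j(\mathbf K_n)+w_0}:\ \lambda_j(\mathbf K_n)>-w_0\Bigr\}
\xrightarrow{d}\ \mathcal S_{D,0}+\frac Ds\cot\frac\pi s .
\]
\item \textbf{Poisson statistics.} Let $r/\sqrt n\to\infty$ and $r\le n/\log^2n$. Let $I$ be uniform on $\{r,\dots,2r\}$, independent of the sample, and put $\Delta_I=sc_Wn(\pi I)^{-s}/I$. For every fixed $m$,
\[
\Bigl(\frac{\lambda_{I+j-1}(\mathbf K_n)-\lambda_{I+j}(\mathbf K_n)}{\Delta_I}\Bigr)_{j=1}^m
\]
converges in distribution to $m$ independent exponential variables of mean one.
\item \textbf{Localization length.} In the setting of (2), let $v$ be a unit eigenvector for $\lambda_I(\mathbf K_n)$, and let $\omega_n\to\infty$. Some arc containing at most $\omega_n(n/r)^2$ sample points carries $1-o_p(1)$ of the mass $\sum_iv_i^2$. The largest mass carried by any $\omega_n^{-1}(n/r)^2$ sample points is $o_p(1)$.
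\end{enumerate}
\end{theorem}

\begin{remark}[The shift]
The constant $b=-s^{-1}\cot(\pi/s)$ equals $(2\pi)^{-1}\,\mathrm{p.v.}\!\int_{\mathbb R}(|p|^s-1)^{-1}dp$. It is the large-index counterpart of the second-order centering $\sum_{j\ne r}\lambda_j^2/(\lambda_r-\lambda_j)$ of \citet{Aalipur}, with the diagonal restored. It moves the spectrum by an amount comparable to a spacing when the index is of order $\sqrt n$.
\end{remark}

\begin{remark}[Loss of the population eigenfunctions]
Since $(n/r)^2=o(n)$, part (3) gives $n^{-1/2}\sum_iv_i\varphi(U_i)=o_p(1)$ uniformly over all $\varphi$ with $\norm\varphi_\infty\le C$. For a translation-invariant kernel, $v$ is thus asymptotically orthogonal to every sampled Fourier eigenfunction.
\end{remark}

\subsection{Proof strategy}

Dilate the circle so that the eigenfunctions of interest have wavelength of order one. Its length $\ell$ is then of order $r$, and the matrix problem becomes $H_E\psi=0$ with $\rho=\ell/n$ and $E$ of order one. The measure $\m$ is Lebesgue measure plus noise of strength $\sqrt\rho$. The noise acts over lengths of order $1/\rho$, so the size $D=\rho\ell\asymp r^2/n$ counts localization lengths.

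Appendix~\ref{app:B} treats bounded $D$. This proves part (1) and starts two inductions on $D$, which are carried out in Appendix~\ref{app:C}. The first shows that solutions at a prescribed energy are small on a typical arc. The second uses such arcs to cut a ring into independent smaller rings. It shows that isolated levels with localized eigenvectors have nearly the density given by Weyl's law. Since that law counts all levels, the remaining ones are negligible.

\section{Examples}\label{sec:ex}

Let $\Gamma$ be a smooth closed embedded curve of length one in a Euclidean space, parametrized by arclength. Put $d(x,y)=|\Gamma(x)-\Gamma(y)|$. Near the diagonal,
\[
d(x,y)=|x-y|\bigl(1+(x-y)^2h(x,y)\bigr)
\]
with $h$ smooth. For each kernel below, $T_W$ is therefore a pseudodifferential operator with symbol $c_W|p|^{-s}$ plus a symbol of order $-s-2$. If it is injective, ellipticity gives Assumption~\ref{ass} with $\sigma=\max(s-2,0)$.

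\subsection{Mat\'ern kernels}
The Mat\'ern function of $d(x,y)$ with smoothness $\nu>0$ has $s=2\nu+1$. Its spectral density in the ambient space is positive, so $T_W$ is injective. The case $\nu=1/2$ is the graphon $e^{-d(x,y)}$. For $\nu<1/2$ the kernel is not Lipschitz.

\subsection{Distance matrices}
Take $W=-d^\alpha$ with $0<\alpha<2$. Then $s=1+\alpha$. The form of $T_W$ is strictly positive on nonzero functions of mean zero, and negative on constants, so it is nondegenerate. Theorem~\ref{thm} thus describes the negative eigenvalues of the matrix $(d(U_i,U_j)^\alpha)$. For ordinary distances, $\alpha=1$, the transition occurs at eigenvalues of order one.

\section{Discussion}\label{sec:disc}

Theorem~\ref{thm} locates the end of eigenvalue-by-eigenvalue inference. Beyond index $\sqrt n$, a sample eigenvalue still has the right size to leading order, by \eqref{eq:reduce} and Lemma~\ref{lem:reg}. Its gaps and its eigenvector, however, no longer resemble those of the population. A large normalized gap in that range is a sampling effect, and a localized eigenvector is not evidence of a cluster.

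Several cases remain open. We do not treat indices of order $n$, curves with endpoints, or nonuniform sampling, and parts (2) and (3) concern a typical index. The theorem is about kernel matrices: at index $\sqrt n$ the spectrum is within $O(n^{1-s/2})$ of $-w_0$, which is below the scale $\sqrt n$ of Bernoulli edge noise. The dimension of the latent space should also matter. Simulations of planar geometric graphs show Wigner--Dyson statistics \citep{DGK}, and such statistics have been proved for weakly disordered Anderson models on tori of dimension at least three \citep{YY}.

\section{Proof of the main theorem}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Take $\ell=2\pi k$ in part (1) and $\ell=\pi r$ otherwise, and put $\rho=\ell/n$. Realize the sample as the rotated shape of an $n$-ring of length $X$. By Lemma~\ref{lem:reg} we may assume that this ring is regular.

The numbers $\Lambda_j=\lambda_j(\mathbf K_n)+w_0$ are the eigenvalues of $\Phi T_W\Phi^*$, where $\Phi f=(f(U_i))_i$. For $\Lambda>0$, the two Schur complements of $\bigl(\begin{smallmatrix}T_W^{-1}&\Phi^*\\ \Phi&\Lambda\end{smallmatrix}\bigr)$ give
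\[
\ind(T_W^{-1}-\Lambda^{-1}\Phi^*\Phi)=j_0+\#\{j:\Lambda_j>\Lambda\},\qquad j_0=\ind T_W^{-1}<\infty .
\]
After dilation by $X$, the form on the left is a positive multiple of $H_E+R_X$. Here $E=c_WX^{1-s}/(\rho\Lambda)$, and
\[
\norm{R_Xf}_*\le CX^{\sigma-s}\norm f=o(1/\ell)\norm f .
\]
Thus $\pm R_X\le o(1/\ell)(L+\m)$. Comparing indices gives
\begin{equation}\label{eq:reduce}
\log\frac{c_WX^{1-s}}{\rho\Lambda_j}=u_{j+j_0}+o(1/\ell),
\end{equation}
uniformly for bounded $u_{j+j_0}$.

\textbf{Case 1: Rigid and critical indices.}
By Lemmas~\ref{lem:compare} and~\ref{lem:diff}, the pair $(\ell-X,\{\ell u_j\})$ converges to $(\sqrt DZ,\ \mathcal S_{D,\vartheta}-bD)$. Here $Z$ is a standard normal variable independent of $B$, and $\vartheta=-h/s$ with $h=(s-1)\sqrt DZ$. By \eqref{eq:reduce}, the process in the theorem converges to $\mathcal S_{D,-h/s}-h-bD$. The substitution $a\mapsto e^{iht/s}a$ in \eqref{eq:sde} shows that $A(\cdot+h)$ has the law of $e^{ih/s}A(\cdot)$. Hence, given $Z$, the process $\mathcal S_{D,-h/s}-h$ has the law of $\mathcal S_{D,0}$.

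\textbf{Case 2: Poisson statistics.}
Now the size $n\rho^2$ tends to infinity. Put
\[
\mathcal I=[0,s\log2],\qquad \dd(u)=\frac{e^{u/s}}{\pi s},\qquad\text{so that}\quad \ell\int_{\mathcal I}\dd=r .
\]
By Lemma~\ref{lem:reg}, the log-levels in $\mathcal I$ are those with index in $[r,2r]$, apart from $o(r)$ of them. For these, $\ell\dd(u_j)=(1+o(1))j/s$.

Cut the ring into $Y\to\infty$ independent rings as in Lemma~\ref{lem:glue}. They have at most two different numbers $N$ of points. For such a piece, let $N\rho\,h_N$ be the intensity of all log-levels and $N\rho\,g_N$ the intensity of the isolated ones, as defined in Section~\ref{sec:tame}. Lemma~\ref{lem:tame}, with $K$ arbitrarily large, gives $\int_{\mathcal I}(\dd-g_N)_+\to0$. Lemma~\ref{lem:reg} gives $\int_{\mathcal I}h_N\to\int_{\mathcal I}\dd$. Since $g_N\le h_N$, both converge to $\dd$ in $L^1(\mathcal I)$.

Fix a bounded interval $J$, and consider the window $u+J/\ell$. The following limits hold in measure with respect to $u\in\mathcal I$.
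\begin{itemize}
\item The expected number of log-levels of all pieces in the window tends to $\dd(u)|J|$.
\item The largest contribution of a single piece tends to zero.
\item The total contribution of non-isolated levels tends to zero.
\end{itemize}
A piece has at most one isolated level in the window, because its isolation distance is much larger than $1/\ell$. Let $u$ be uniform on $\mathcal I$ and independent of the sample. By the Poisson limit theorem for independent rare events, the superposition of the pieces, centered at $u$ and scaled by $\ell$, converges jointly with $u$ to a Poisson process of intensity $\dd(u)$. Lemma~\ref{lem:glue} applies with probability at least $1-CK^{-\beta/2}-o(1)$ for every large $K$. So $\{\ell(u_j-u)\}$ has the same limit for the $n$-ring.

Let $F:[0,\infty)^m\to[0,1]$ be continuous. Write $F_j$ for its value at the $m$ gaps following $u_j$, multiplied by $\ell\dd(u_j)$. Write $\bar F$ for its mean at independent standard exponentials. Choose a continuous, compactly supported probability density $\varphi$. Fatou's lemma, applied to $\sum_j\varphi(\ell(u_j-u))F_j$, gives
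\[
\liminf\ r^{-1}\,\E\sum_{j=r}^{2r}F_j\ge\bar F .
\]
The same bound for $1-F$ shows that the limit is $\bar F$. By \eqref{eq:reduce}, $\Lambda_j=(1+o(1))c_Wn(\pi j)^{-s}$, and part (2) follows.

\textbf{Case 3: Localization length.}
Extend $v/\sqrt\rho$ to the solution $\psi$ of $(H_E+R_X)\psi=0$ that takes these values at the sample points. Testing this equation against $\psi$ gives $\norm\psi\le C$, so $\norm{H_E\psi}_*=o(1/\ell)$. By Case 2, the two gaps adjacent to $u_{I+j_0}$, multiplied by $\ell$, are bounded away from zero in probability. By \eqref{eq:quasi}, $v$ is within $o_p(1)$ of the corresponding eigenvector of the ring, up to sign.

By Lemma~\ref{lem:tame} with $N=n$, that level is tame with probability at least $1-CK^{-\eps}-o(1)$. On this event $v$ is within $2K^{-\eps}+o_p(1)$ of a vector that is supported on at most $K^2\rho^{-2}$ consecutive points and has entries bounded by $M_K\rho$. Since $\rho=\pi r/n$ and $K$ is arbitrary, both claims follow.
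\end{proof}

\appendix

\section{Concentration and locality}\label{app:A}

Throughout, $\rho\le C/\log^2n$, and all circles have $1\le\ell\le n\rho$.

Condition a Poisson circle on its number of points, or a randomly rotated ring on its length. The points are then independent and uniform. Suppose $\rho N\le2X$, and put $\xi=\m-\rho N/X$. For a Fourier multiplier $P$, let $v_P=X^{-1}\sum_p|P(p)|^2$. The operator $P\xi Q$ is the centered sum of $N$ independent rank-one operators of norm $\rho\sqrt{v_Pv_Q}$. Its two variance operators are at most $2\rho v_QPP^*$ and $2\rho v_PQ^*Q$.

All multipliers used below satisfy $v_P\le C\norm P_{L^2}^2$, so these bounds have intrinsic dimension at most $CX$. The matrix Bernstein inequality \citep[Theorem 7.3.1]{Tropp}, applied to finite-dimensional truncations, gives for $t\ge1$, with probability at least $1-CXe^{-t}$,
\begin{equation}\label{eq:bern}
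\norm{P\xi Q}_{L^2}\le C\sqrt{\rho t}\bigl(\norm P_{L^2}\sqrt{v_Q}+\norm Q_{L^2}\sqrt{v_P}\bigr)+C\rho t\sqrt{v_Pv_Q}.
\end{equation}

Call a circle \emph{regular} if $|\int f^2d\m-\int f^2dx|\le C\sqrt{\rho\log n}\,\norm f^2$ for all $f$. The factor in front of $\norm f^2$ tends to zero.

\begin{lemma}[Weyl law and approximate eigenvectors]\label{lem:reg}
A Poisson circle or a ring is regular with probability at least $1-n^{-10}$. On a regular circle, the following hold uniformly for $E$ in compact subsets of $(0,\infty)$.
\begin{enumerate}
\item The number of levels below $E$ is $(1+o(1))\ell E^{1/s}/\pi+O(1)$.
\item $\norm{H_E^{-1}}\le C+C/\min_j|E_j-E|$, and $\norm{\psi_j}^2\le2(1+E_j)$.
\item For $0<\zeta\le1$ and every $g$,
\begin{equation}\label{eq:quasi}
\sum_{j:|E_j-E|\ge\zeta}\Bigl(\int g\psi_j\,d\m\Bigr)^2\le C\zeta^{-2}\norm{H_Eg}_*^2 .
\end{equation}
\end{enumerate}
\end{lemma}
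\begin{proof}
Use \eqref{eq:bern} with $P=Q=(1+L)^{-1/2}$ and $t=20\log n$, together with Poisson or gamma tail bounds for $\rho N/X$. On a regular circle, $H_E$ lies between the forms $L-E\pm o(1)(1+L)$, which gives (1).

The form $L+\m$ is within a factor $2$ of $\norm\cdot^2$. For this inner product, $(L+\m)^{-1}H_E$ is self-adjoint. It has orthonormal eigenfunctions $\psi_j/\sqrt{1+E_j}$ with eigenvalues $(E_j-E)/(1+E_j)$, and it is the identity on their orthogonal complement. This gives (2) and (3).
\end{proof}

A \emph{cutoff at scale $a$} is a smooth $[0,1]$-valued function with $|\chi^{(j)}|\le C_ja^{-j}$, whose derivative is supported in boundedly many arcs of length at most $Ca$. For $a\ge1$, multiplication by a cutoff is bounded in both norms. This remains true as a map between two circles that share a neighborhood of its support. Both facts are clear for integer Sobolev orders and follow in general by interpolation and duality.

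\begin{lemma}[Moving a function between circles]\label{lem:local}
Let $\chi,\chi^\sharp$ be cutoffs at scale $a\ge1$, with $\chi^\sharp=1$ within distance $ca$ of $\supp\chi'$. Suppose two circles share an arc, with its points, that contains the $ca$-neighborhoods of both supports. For $f$ on the first circle,
\[
H_E^{(2)}(\chi f)=\chi H^{(1)}_Ef+\chi^\sharp h+e,\qquad
\norm h_*\le Ca^{-1}\norm{\chi^\sharp f},\quad \norm e_*\le Ca^{-s}\norm f .
\]
\end{lemma}
\begin{proof}
Since $\m$ commutes with $\chi$, we must estimate $L^{(2)}(\chi f)-\chi L^{(1)}f$. Off the diagonal, the kernel of $L$ is the periodization of a multiple of $|x-y|^{-1-s}$. By Schur's test, terms with $|x-y|\ge ca$ have norm $O(a^{-s})$ on $L^2$. Up to such terms we may replace $L^{(2)}$ by $L^{(1)}$. We may then replace $[L,\chi]$ by $\chi^\sharp[L,\chi]\chi^\sharp$, because $\chi(x)\ne\chi(y)$ and $|x-y|<ca$ force $\chi^\sharp(x)=\chi^\sharp(y)=1$. Finally,
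\[
\frac{\bigl||p|^s-|p'|^s\bigr|}{(1+|p|^s)^{1/2}(1+|p'|^s)^{1/2}}\le C|p-p'|(1+|p-p'|)^s .
\]
So $[L,\chi]$ has norm at most $C\sum_p|p\hat\chi(p)|(1+|p|)^s\le C/a$ from $\norm\cdot$ to $\norm\cdot_*$.
\end{proof}

\section{Circles of bounded size}\label{app:B}

In this appendix $\ell\to\infty$, $\rho\ell\to D<\infty$, and $E=1+\mu/\ell$ with $\mu$ bounded. An energy $e^u$ is reduced to this case by dilating the circle by $e^{u/s}$, which multiplies both $\ell$ and $\rho$ by that factor. We compare $H_E$ with the local operator
\[
H_E^0=L_0+1-b\rho-E\m,\qquad L_0=\tfrac s2(-\partial_x^2-1),\qquad b=-s^{-1}\cot(\pi/s).
\]
On a Poisson circle $[-\ell/2,\ell/2]$, fix two cutoffs at scale $\ell$. The cutoff $\cin$ equals $1$ on $|x|\le\ell/20$ and vanishes on $|x|\ge\ell/10$. The cutoff $\cout$ vanishes on $|x|\le\ell/5$ and equals $1$ on $|x|\ge\ell/4$.

\begin{lemma}[Comparison with a local operator]\label{lem:compare}
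For a Poisson circle or a ring, the following hold.
\begin{enumerate}
\item The levels of $H$ and $H^0$ with bounded $\mu$ can be matched in order, with multiplicity, so that the values of $\mu$ differ by $o_p(1)$.
\item For a level whose distance in $\mu$ from the others is bounded below, the two normalized eigenfunctions agree up to sign and $o_p(1)$ in $L^2(\m)$. The eigenfunction $\phi$ of $H^0$ satisfies $\int(\phi^2+\phi'^2)\,dx=2+o_p(1)$.
\item On a Poisson circle, if $G^0=(H_1^0)^{-1}$ satisfies $\norm{G^0}_{L^2}=O_p(\ell)$, then
\[
\norm{\cin H_1^{-1}\cout}\le C\norm{\cin G^0\cout}_{L^2}+o_p(\ell).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Condition as in Appendix~\ref{app:A}. Since $\rho N-X=O_p(1)$, we may assume that it is bounded. Then $H_E=L-1-V$, where $V=E\xi+z$ and $z=E\rho N/X-1=O(1/\ell)$.

Let $\Pi$ project onto the frequencies with $\bigl||p|-1\bigr|\le\ell^{-3/4}$, and put $Q=(1-\Pi)(L-1)^{-1}$. We have $\norm Q_{L^2}\le C\ell^{3/4}$, $v_{|Q|^{1/2}}\le C\log\ell$ and $v_\Pi\le C\ell^{-3/4}$. With probability tending to one, \eqref{eq:bern} gives
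\[
\norm{|Q|^{1/2}V|Q|^{1/2}}_{L^2}\le\ell^{-1/8+o(1)},\quad
\norm{|Q|^{1/2}V\Pi}_{L^2}\le\ell^{-1/2+o(1)},\quad
\norm{\Pi\xi\Pi}_{L^2}=o(1).
\]
The compression of $H_E$ to the range of $1-\Pi$ therefore has the inverse $\tilde Q=Q+QVQ+\cdots$. Its index is the number of frequencies with $|p|<1-\ell^{-3/4}$. The Schur complement on the range of $\Pi$ is
\[
F(\mu)=\Pi(L-1-V-E^2\xi Q\xi)\Pi+O(\ell^{-9/8+o(1)})=F(0)-\mu/\ell+o(1/\ell).
\]
The same statements hold for $H^0$, with $Q^0=(1-\Pi)L_0^{-1}$ and $V+b\rho$ in place of $Q$ and $V$. Call its Schur complement $F^0$.

On the range of $\Pi$ we have $L-1-L_0=O(\ell^{-3/2})$. Hence, with $\mathcal N=Q-Q^0$,
\[
F(0)-F^0(0)=b\rho-\Pi\xi\mathcal N\xi\Pi+o(1/\ell).
\]
The poles at $p=\pm1$ cancel in $\mathcal N$. So $v_{\mathcal N}\le C$, and the Riemann sum $X^{-1}\sum_p\mathcal N(p)$ tends to $b$. For retained frequencies $q,q'$, the matrix entry of $\xi\mathcal N\xi$ is
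\[
\frac{\rho^2}{X^2}\sum_{i,j}\sum_p\mathcal N(p)\,e^{\mathrm i(p-q)x_i}e^{-\mathrm i(p-q')x_j}.
\]
The terms $i=j$ have mean $(b+o(1))\rho\,1_{q=q'}$ and variance $O(\rho^3/\ell)$. The terms $i\ne j$ form a canonical U-statistic, because $\mathcal N(q)=\mathcal N(q')=0$. Its variance is $O(\rho^2/\ell)$. There are $O(\ell^{1/2})$ entries, so the fluctuation has Hilbert--Schmidt norm $O_p(\ell^{-5/4})$.

Thus $F(\mu)$ and $F^0(\mu)$ both equal $F^0(0)-\mu/\ell+o_p(1/\ell)$, uniformly in $\mu$. Additivity of the index under Schur complementation proves (1).

Next, $\tilde QV\Pi$ has norm $o(1)$ from $L^2$ to $H^{s/2}$. Its analogue for $H^0$ has norm $o(1)$ from $L^2$ to $H^1$. An eigenfunction has the form $(1+\tilde QV)f$ with $F(\mu)f=0$. In the situation of (2), both eigenfunctions are therefore close to the same eigenvector of $F^0(0)$. That vector has frequencies $\pm1+o(1)$, which proves (2).

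Finally,
\[
H_1^{-1}=\tilde Q+(1+\tilde QV)F(0)^{-1}(1+V\tilde Q),\qquad \norm{\tilde Q}\le C\ell^{3/4},
\]
and similarly for $G^0$. In particular $F^0(0)^{-1}=\Pi G^0\Pi$. It follows that $H_1^{-1}=\Pi G^0\Pi+o_p(\ell)$ in the Sobolev operator norm, and that $G^0=\Pi G^0\Pi+o_p(\ell)$ on $L^2$. Up to $O(1/\ell)$ in norm, $\cin\Pi$ and $\cout\Pi$ map into frequencies $|p|\le3$, where all the norms are equivalent. This proves (3).
\end{proof}

Write a real solution of $H_E^0\phi=0$ as $\phi=ae^{ix}+\bar ae^{-ix}$, with $\phi'=iae^{ix}-i\bar ae^{-ix}$.

\begin{lemma}[Diffusion limit]\label{lem:diff}
Suppose $\ell\to\vartheta_0$ modulo $2\pi$. The amplitudes $a(\ell t)$ converge in law, jointly for finitely many $\mu$, to solutions of \eqref{eq:sde} with parameter $\mu+bD$, multiplied by a common phase. The values of $\mu$ at the levels of $H^0$ converge to $\mathcal S_{D,\vartheta}-bD$, where
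\[
\vartheta=\vartheta_0+\sqrt DZ/s\ \ \text{(Poisson circle)},\qquad
\vartheta=\vartheta_0-(1-1/s)\sqrt DZ\ \ \text{(ring)} .
\]
Here $Z$ is standard normal and independent of $B$, and jointly $\rho N-X\to\sqrt DZ$.
\end{lemma}
\begin{proof}
Build either circle from a Poisson process on the half-line. The amplitude obeys the exact linear equation
\[
da=\frac is\,(a+\bar ae^{-2ix})\bigl[E(\m-1)+\mu/\ell+b\rho\bigr](dx),
\]
in which $a+\bar ae^{-2ix}=e^{-ix}\phi$ is continuous. The martingales $\int_0^{\ell t}(\m-1)(dx)$ and $\int_0^{\ell t}e^{-2ix}(\m-1)(dx)$ have independent increments and jumps of size $\rho$. They converge to $\sqrt DB^0$ and $\sqrt DB^1$, where $B^0$ is a real and $B^1$ an independent complex Brownian motion. Their brackets are bounded. The drift coefficients have bounded total variation, and their primitives converge uniformly. Under these conditions, the solutions of a linear equation converge jointly with its drivers \citep{KP}. The limit is the It\^o equation
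\[
da=\frac is\bigl[(\mu+bD)a\,dt+\sqrt D\,a\,dB^0+\sqrt D\,\bar a\,dB^1\bigr].
\]
By It\^o's formula, $e^{-i\sqrt DB^0/s}a$ solves \eqref{eq:sde} with parameter $\mu+bD$ and $dB=e^{-2i\sqrt DB^0/s}dB^1$. This $B$ is independent of $B^0$. Put $Z=B^0_1$. Then $\rho N-X=\int_0^X(\m-1)\to\sqrt DZ$. Periodicity means $e^{iX}a(X)=a(0)$, which gives the stated phases $\vartheta$.

It remains to pass to the levels. Let $\theta_\mu(t)$ be a continuous argument of the solution of \eqref{eq:sde}. The increment $\theta_\mu(1)-\theta_\mu(0)$ depends on the initial angle. Its average over that angle is a continuous argument $\Theta$ of $A$, and its maximum and minimum are
\begin{equation}\label{eq:phases}
\Theta_\pm=\Theta\pm\arccos(1/|A|).
\end{equation}
The points of $\mathcal S_{D,\vartheta}$, with multiplicity, are the solutions of $\Theta_\pm(\mu)+\vartheta\in2\pi\mathbb Z$. Both functions are strictly increasing, because $\partial_\mu\theta_\mu(1)=s^{-1}|a(1)|^{-2}\int_0^1|a|^2dt$. The same description holds before the limit, and there the phases are monotone by Sturm comparison. Convergence at finitely many $\mu$, together with monotonicity, gives convergence of the levels.
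\end{proof}

\begin{lemma}[Large-size estimates]\label{lem:large}
Let $D$ be a sufficiently large constant.
\begin{enumerate}
\item Let $J$ be an interval of length at most $10$, and let $J^+$ be the concentric interval of triple length. For either phase $\vartheta$ in Lemma~\ref{lem:diff}, the probability that $\mathcal S_{D,\vartheta}$ has exactly one point in $J^+$, and that this point lies in $J$, is at least
\[
|J|/(\pi s)-C|J|^2-Ce^{-cD}.
\]
\item On a Poisson circle, $\norm{\cin H_1^{-1}\cout}\le e^{-cD}\ell$ with probability at least $1-D^{-2}-o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\gamma=1/(2s^2)$. It\^o's formula gives
\begin{equation}\label{eq:log}
d\log a=(\gamma D+i\mu/s)\,dt+\frac{i\sqrt D}s\,e^{-2i\theta_\mu}\,dB .
\end{equation}
So $\log|a|$ is a Brownian motion with drift $\gamma D$ and variance rate $\gamma D$. As $|a(1)|\le2|A||a(0)|$, we get $\E|A|^{-1}\le2e^{-\gamma D/2}$. Modulo $2\pi$, the phase $\vartheta$ has density $(1+O(e^{-cD}))/(2\pi)$, and it is independent of $B$. We may therefore take it uniform.

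(1) Let $J=[\mu,\mu']$ be any bounded interval, let $\#J$ be its number of points, and put $\Delta=\Theta(\mu')-\Theta(\mu)$. By \eqref{eq:phases} and \eqref{eq:log},
\[
\E\#J=\E\Delta/\pi=|J|/(\pi s).
\]
Replacing $\Theta_\pm$ by $\Theta\pm\pi/2$ at $\mu$ and $\mu'$ changes the count by $O(e^{-cD})$ in $L^1$. The modified count is the number of points of a uniformly shifted lattice $\pi\mathbb Z$ in an interval of length $\Delta$. Hence
\[
\E(\#J-1)_+\le\pi^{-1}\E(\Delta-\pi)_++Ce^{-cD}.
\]
For a fixed initial angle, $\alpha=\theta_{\mu'}-\theta_\mu$ is nonnegative and has mean $|J|t/s$. The phase equation is $\pi$-periodic. So once $\alpha$ reaches $\pi$, the difference $\alpha-\pi$ restarts as a process of the same kind. The probability of reaching $\pi$ is therefore at most $|J|/(\pi s)$, and the strong Markov property gives $\E(\alpha(1)-\pi)_+\le C|J|^2$. Since $\Delta$ is the average of $\alpha(1)$ over initial angles, Jensen's inequality yields
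\[
\E(\#J-1)_+\le C|J|^2+Ce^{-cD}.
\]
The probability in (1) is at least $\E\#J-2\E(\#J^+-1)_+$, which proves the claim.

(2) Apply \eqref{eq:log} to two initial vectors at each starting time $j/\lceil D\rceil$. A transfer matrix has determinant one, so it has the same norm as its inverse. With probability $1-O(e^{-c\sqrt D})$, it follows that the transfer matrix over every $[t,t']\subset[0,1]$ has norm at most $\exp(\gamma D(t'-t)+CD^{3/4})$. With the same probability, the monodromy matrix $M$ satisfies
\[
|\tr M|=2|A|\,|\cos(\Theta+\vartheta)|\ge\exp(\gamma D-CD^{3/4}).
\]
By Lemma~\ref{lem:diff}, these bounds also hold before the limit, apart from probability $o(1)$.

Let $S(\cdot,y)$ solve the periodically extended equation with $S(y,y)=0$ and $\partial_xS(y,y)=1$. For $y<x<y+\ell$,
\[
G^0(x,y)=\frac2s\,\frac{S(x,y)+S(y+\ell,x)}{\tr M-2}.
\]
In particular $\norm{G^0}_{L^2}=O_p(\ell)$. If $x\in\supp\cin$ and $y\in\supp\cout$, both arcs between them have length at most $0.9\ell$. Hence $|G^0(x,y)|\le e^{-\gamma D/20}$, and Lemma~\ref{lem:compare}(3) completes the proof.
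\end{proof}

\section{Induction on the size}\label{app:C}

Here $\rho=\pi r/n$ as in Theorem~\ref{thm}(2), and $\mathcal I$ and $\dd$ are as in Section~\ref{sec:proof}. Fix
\[
\kappa=\tfrac12\min(s-1,1),\qquad\beta=\kappa/100,\qquad\eps=\beta/100 .
\]
The constant $K$ is large, and $n$ is large depending on $K$. The constants $c,C$ do not depend on $K$.

\subsection{Opaque arcs}

An arc of length $\ell$ and size $D=\rho\ell$ is \emph{opaque at $E$} if, on the circle obtained by identifying its ends,
\[
\norm{H_E^{-1}}\le D^\beta\ell,\qquad\norm{\cin H_E^{-1}\cout}\le D^{-\kappa}\ell .
\]
This depends only on the points in the arc. A \emph{wall of size $D$} centered at $x$ is a family of $21$ opaque arcs of that size, centered at $x+j\ell/20$ for $|j|\le10$.

\begin{lemma}[Solutions are small on a wall]\label{lem:wall}
Let a circle contain a wall at energy $E$, and let $H_{E'}f=0$ on the arcs of the wall. Suppose that $E'=E$ or that the circle is regular, and that $q:=D^{-\kappa}+D^\beta\ell|E-E'|\le1$. With $\cin$ the cutoff of the central arc,
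\[
\norm{\cin f}\le C(q^2+D^{\beta-2\kappa})\norm f .
\]
\end{lemma}
\begin{proof}
Consider one opaque arc, centered at $0$. Take $\chi=1$ on $|x|\le0.3\ell$, supported in $|x|\le0.35\ell$. Take $\chi^\sharp$ as in Lemma~\ref{lem:local}, supported in $0.25\ell\le|x|\le0.4\ell$, where $\cout=1$. On the closed-up arc,
\[
\cin f=\cin H_E^{-1}H_E(\chi f).
\]
We have $\chi H_Ef=(E'-E)\m\chi f$ and $\ell^{1-s}\le D^{-2\kappa}$. Lemma~\ref{lem:local} therefore gives
\[
\norm{\cin f}\le Cq\bigl(\norm{\chi f}+\norm{\chi^\sharp f}\bigr)+CD^{\beta-2\kappa}\norm f .
\]
For each of the $21$ arcs this is at most $C(q+D^{\beta-2\kappa})\norm f$. The sets where their inner cutoffs equal one cover the central arc with overlap. By a partition of unity, the same bound holds for $\norm{\chi f}+\norm{\chi^\sharp f}$ on the central arc. Substitute it into the display.
\end{proof}

\begin{lemma}[Multiscale estimate]\label{lem:msa}
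There is a deterministic set $\mathcal X\subset\mathcal I$ with $|\mathcal X|\le CK^{-\beta/2}$ and the following property. Let $u\in\mathcal I\setminus\mathcal X$, and let $D\in[K,n\rho^2]$ be a power of two. Then a Poisson arc of size $D$ is opaque at $e^u$ with probability at least $1-D^{-\beta/3}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:reg}(1) and (2),
\[
\int_{\mathcal I}\Prob\bigl(\norm{H_{e^u}^{-1}}>D^\beta\ell\bigr)\,du\le CD^{-\beta}.
\]
Let $\mathcal X$ be the set where the integrand exceeds $D^{-\beta/2}$ for some admissible $D$. Markov's inequality and summation over $D$ bound its measure.

For $D\le K^2$ the claim follows from Lemma~\ref{lem:large}(2). It is uniform in $u$, because that lemma applies along every subsequence on which the parameters converge.

Now consider an arc of size $D'>K^2$ and length $\ell'$. Choose a power of two $D\in[D'^{1-\beta},2D'^{1-\beta})$. In each component of $\{0.1\ell'<|x|<0.2\ell'\}$, fix two disjoint positions for a wall of size $D$. By induction and independence, outside an event of probability
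\[
2(21D^{-\beta/3})^2+D'^{-\beta/2}\le D'^{-\beta/3},
\]
each component contains a wall and $\norm{H_E^{-1}}\le D'^\beta\ell'$ on the large circle, where $E=e^u$.

Let $\cin,\cout$ now be the cutoffs of the large circle, and let $f=H_E^{-1}\cout g$ with $\norm g_*=1$. Then $\norm f\le CD'^\beta\ell'$, and $H_Ef=0$ on $|x|<0.2\ell'$. Choose a cutoff $\chi$ at scale $\ell=D/\rho$ that equals one between the two walls and drops to zero within $\ell/50$ of their centers. Lemmas~\ref{lem:local} and~\ref{lem:wall} give
\[
\norm{H_E(\chi f)}_*\le C\ell^{-1}D^{\beta-2\kappa}\norm f .
\]
Therefore
\[
\norm{\cin f}\le C\norm{\chi f}\le C(D'^\beta\ell')^2\ell^{-1}D^{\beta-2\kappa}\le CD'^{4\beta}D^{-2\kappa}\ell'\le D'^{-\kappa}\ell' .
\]
So the large arc is opaque.
\end{proof}

\subsection{Cutting a ring}

Consider an $N$-ring with $N\le n$, $\ell=N\rho$ and $D=N\rho^2>K^2$. Divide its gaps into $Y=\lfloor D^{2\eps}\rfloor$ consecutive groups whose cardinalities differ by at most one. Close each group into a ring, called a \emph{piece}. The pieces are independent. The eigenvectors of the ring, and those of the direct sum of the pieces, are two orthonormal bases of the same space $\mathbb R^N$.

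\begin{lemma}[Decoupling]\label{lem:glue}
Let $u\in\mathcal I\setminus\mathcal X$ and $\zeta=D^{-\beta/2}/\ell$. With probability at least $1-D^{-\beta/5}$, the following holds for both systems. Every eigenvector with log-level $u'\in[u-D^\eps/\ell,\,u+D^\eps/\ell]$ lies within $D^{-\beta/3}$ of the span of the eigenvectors of the other system with log-levels in $[u'-\zeta,u'+\zeta]$.

Consequently, if one system has $M\le D^{\beta/3}/2$ log-levels in a subinterval of this window, the other has at least $M$ in the $\zeta$-neighborhood of that subinterval.
\end{lemma}
\begin{proof}
Choose a power of two $D_1\in[D^{1-4\beta},2D^{1-4\beta})$ and put $\ell_1=D_1/\rho$. This is much less than the length of a piece. There are $Y$ junctions on the large ring and one on each piece.

Apart from probability $n^{-10}$, the configuration within $2\ell_1$ of a junction is a Poisson process with an added point at the junction. View it from a uniform point within $a=\ell_1/100$ of the junction. By the Mecke formula, its law then has density $\rho\,\#\{\text{points in }[-a,a]\}/(2a)$ with respect to the Poisson law. This density is at most $2$, apart from a set of probability $n^{-10}$ under the new law. By Lemma~\ref{lem:msa}, outside an event of probability
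\[
CYD_1^{-\beta/3}\le D^{-\beta/5},
\]
all the rings are regular, and every junction is within $a$ of the center of a wall of size $D_1$ at energy $e^u$.

Let $\psi$ be a normalized eigenfunction with log-level $u'$, on the ring or on one piece. In Lemma~\ref{lem:wall} we have $q\le CD^{\eps-3\beta}$. So $\psi$, cut off to the $\ell_1/25$-neighborhood of any junction, has norm at most $CD^{2\eps-6\beta}$.

For each group of gaps, take a cutoff at scale $\ell_1$ that vanishes within $\ell_1/100$ of the ends of the group, vanishes outside the group, and equals one at distance more than $\ell_1/50$ from its ends. Use these cutoffs to move $\psi$ to the other system, and call the result $g$. Its vector of values differs from that of $\psi$ by at most $CYD^{2\eps-6\beta}$. By Lemma~\ref{lem:local},
\[
\norm{H_{e^{u'}}g}_*\le CY\bigl(\ell_1^{-1}D^{2\eps-6\beta}+\ell_1^{-s}\bigr)\le D^{-\beta}/\ell .
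\]
Now \eqref{eq:quasi} gives the first claim. For the second, $M$ orthonormal vectors that each lie within $1/(2M)$ of a subspace have linearly independent projections onto it.
\end{proof}

\subsection{The density of isolated localized levels}\label{sec:tame}

Consider an $N$-ring of size $D\ge K$. A log-level is \emph{isolated} if no other log-level, counting multiplicity, lies within
\[
\delta_N=D^{-\eps}/\ell .
\]
It is \emph{tame} if it is isolated and its eigenvector is within $2K^{-\eps}-D^{-\eps}$ of a vector with two properties:
\begin{itemize}
\item it is supported on an interval of at most $K^2\rho^{-2}$ indices in $\{1,\dots,N\}$;
\item its entries are bounded by $M_K\rho$.
\end{itemize}
The constant $M_K$ is chosen below. Let $\ell f_N(u)\,du$ be the intensity of tame log-levels.

\begin{lemma}\label{lem:tame}
For $K\rho^{-2}\le N\le n$,
\[
e_N:=\int_{\mathcal I\setminus\mathcal X}(\dd-f_N)_+\,du\le CK^{-\eps}.
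\]
In particular $\int_{\mathcal I}(\dd-f_N)_+\,du\le CK^{-\eps}$.
\end{lemma}
\begin{proof}
\emph{Smoothing.} Tameness depends only on the shape of the ring. Each log-level is a function of the shape plus the independent variable $-(s-1)\log(X/\ell)$. So $f_N$ is the convolution of a measure $\nu_N$ with the density $\gamma_N$ of this variable. The same argument shows that the other intensities used in Section~\ref{sec:proof} have densities.

The explicit gamma density gives $\int|\gamma_N'|\le C\sqrt N$ and $\int_{|x|>1/2}|\gamma_N'|\le e^{-cN}$. By Lemma~\ref{lem:reg}, $\nu_N$ has bounded mass on the unit neighborhood of $\mathcal I$, and its total mass is at most $N$. Since $\sqrt N\,\delta_N\le D^{-1/2}$,
\begin{equation}\label{eq:smooth}
\int_{\mathcal I}|f_N(u+h)-f_N(u)|\,du\le CD^{-1/2}\qquad(|h|\le\delta_N).
\end{equation}
At this cost in $L^1(\mathcal I)$, we may replace $f_N(u)$ by its average over $u+J$, for any fixed interval $J\subset[0,\delta_N]$.

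\emph{Initial sizes.} Let $K\le D\le K^2$ and $u\in\mathcal I$. Dilate as in Appendix~\ref{app:B}. The window $[u,u+\delta_N]$ becomes an interval of values of $\mu$ of length $e^{u/s}D^{-\eps}+o(1)$. By Lemmas~\ref{lem:compare}--\ref{lem:large}, it contains an isolated log-level with probability at least
\[
\dd(u)D^{-\eps}-CD^{-2\eps}.
\]
This is uniform in $N$ and $u$, again by taking subsequences.

Consider the corresponding eigenfunction $\phi$ of $H^0$. At $\mu=0$, the transfer matrices over all subintervals are jointly bounded in probability, by Lemma~\ref{lem:diff}. Gronwall's inequality extends this to bounded $\mu$, since $\m/\ell$ has total mass one. So the ratio of the maximum to the minimum of $\phi^2+\phi'^2$ is bounded in probability. Lemma~\ref{lem:compare}(2) then gives $\sup|\phi|=O_p(\ell^{-1/2})$.

The eigenvector is therefore within $o_p(1)$ of a vector whose entries are uniformly $O_p(N^{-1/2})=O_p(\rho)$. The support condition is automatic, because $N\le K^2\rho^{-2}$. Choose $M_K$ so that the entry bound fails with probability at most $K^{-1}$. With \eqref{eq:smooth}, this gives $e_N\le CK^{-\eps}$.

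\emph{Induction.} Let $D>K^2$, and write $\delta=\delta_N$. Let the pieces have $N_i$ points and sizes $D_i$. Then $K\le D_i\le2D/Y$, and for large $K$,
\[
\delta_{N_i}\ge4\delta,\qquad D_i^{-\eps}\ge2D^{-\eps}.
\]
Fix $u\in\mathcal I\setminus\mathcal X$. Suppose that the event of Lemma~\ref{lem:glue} holds, that piece $i$ has a tame log-level in $[u+\zeta,u+\delta-\zeta]$, and that no other piece has a log-level within $3\delta$ of $u$.

The direct sum then has exactly one log-level within $3\delta$ of $u$. By Lemma~\ref{lem:glue}, the ring has a log-level in $[u,u+\delta]$ and no other within $2\delta$ of $u$. This level is isolated. Up to sign, its eigenvector is within $2D^{-\beta/3}\le D_i^{-\eps}-D^{-\eps}$ of the eigenvector of piece $i$. So it is tame.

Let $w(u)$ be the expected number of log-levels of all pieces within $3\delta$ of $u$. Lemma~\ref{lem:reg} gives $\int_{\mathcal I}w\le C\ell\delta=CD^{-\eps}$. The pieces are independent, and the events just described are disjoint for different $i$. Each piece has at most one tame log-level in the window. Hence
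\[
\ell\int_u^{u+\delta}f_N\ \ge\ (1-w(u))_+\sum_iN_i\rho\int_{u+\zeta}^{u+\delta-\zeta}f_{N_i}\ -\ D^{-\beta/5}.
\]
Divide by $\ell\delta=D^{-\eps}$, and write $\bar f_N$ and $\bar f_{N_i}$ for the averages over the displayed windows. Since $\dd$ is bounded on $\mathcal I$,
\[
(\dd-\bar f_N)_+\le\sum_i\frac{N_i}N(\dd-\bar f_{N_i})_++Cw+C\zeta/\delta+D^{\eps-\beta/5}.
\]
Integrating over $\mathcal I\setminus\mathcal X$ and using \eqref{eq:smooth} at both sizes gives
\[
e_N\le\max_ie_{N_i}+CD^{-\eps}.
\]
Iterate until the size lies in $[K,K^2]$. The quantity $D^{-\eps}$ at least doubles at each step, so the errors sum to at most $CK^{-\eps}$. The last assertion of the lemma follows from $|\mathcal X|\le CK^{-\beta/2}$.
\end{proof}

\end{document}
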